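# The cost of nonlocal controls in the Gamma-completion of conductivities

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. — Sur un ouvert convexe borné de $\mathbb R^n$, $n\ge3$, on complète les conductivités $u\ge\alpha>0$ pour la Γ-convergence des énergies avec condition de Dirichlet, et on relaxe le coût $\int u\,dx$. Le coût relaxé est minoré par $\Lambda+T/(n-2)$, où $\Lambda$ est l'intégrale de la plus grande valeur propre de la matrice de diffusion et $T$ le second moment de la partie non locale. Si $C_c^\infty$ est un cœur de la forme limite, il est majoré par $\Lambda+T$, d'où une formule exacte en dimension trois. Les deux constantes sont optimales.

ABSTRACT. — On a bounded convex open subset of $\mathbb R^n$, $n\ge3$, the conductivities $u\ge\alpha>0$ are completed under Γ-convergence of the energies with Dirichlet condition, and the cost $\int u\,dx$ is relaxed. The relaxed cost is at least $\Lambda+T/(n-2)$, where $\Lambda$ is the integral of the largest eigenvalue of the diffusion matrix and $T$ is the second moment of the nonlocal part. If $C_c^\infty$ is a core of the limit form, it is at most $\Lambda+T$, which gives an exact formula in dimension three. Examples show that both constants are optimal, that the core assumption is needed, and that for $n\ge4$ there is no integral formula with continuous densities.

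## 1. Introduction and preliminary results

Let $\Omega\subset\mathbb R^n$ be bounded, open and convex, and let $\alpha>0$. Consider the optimal control problem

$$\min\Big\{\int_\Omega\big[u+\varphi(x,y)\big]dx:\ u\in U,\ y\in\operatorname{argmin}G(u,\cdot)\Big\}.\tag{1.1}$$

The controls vary in $U=\{u\in L^1(\Omega):u\ge\alpha\}$, the states vary in $Y=H^1_0(\Omega)$ with the topology of $L^2(\Omega)$, and

$$G(u,y)=E_u(y)-2\int_\Omega fy\,dx,\qquad E_u(y)=\int_\Omega u|Dy|^2dx .$$

Here $f\in L^2(\Omega)$, and $\varphi$ is a Carathéodory function with at most quadratic growth.

Belloni, Buttazzo and Freddi [3, Theorem 2.6] relax such a problem by replacing $U$ with its completion $\widehat U$, the set of all Γ-limits of the functionals $E_u$. The term $\int u\,dx$ then becomes

$$M(E)=\inf\Big\{\liminf_{h\to\infty}\int_\Omega u_h\,dx:\ u_h\in U,\ \Gamma\text{-}\lim_{h\to\infty}E_{u_h}=E\Big\}.$$

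For $n=1$ they compute the relaxed cost as an explicit integral. In higher dimension they treat two bounded phases, following Cabib [9]; see also Buttazzo, Casado-Díaz and Maestre [8] for bounded coefficients. We ask how far an explicit formula extends to the unbounded class $U$ when $n\ge3$.

In that case $\widehat U$ contains nonlocal functionals. If $M(E)<+\infty$, then for $y\in C_c^\infty(\Omega)$

$$E(y)=\int_\Omega Dy\cdot dA\,Dy+\iint_{\Omega\times\Omega}\big(y(x)-y(x')\big)^2dj+\int_\Omega y^2dk,\tag{1.2}$$

where $A$ is a matrix of measures and $j,k$ are positive measures. We set $d_\Omega(x)=\operatorname{dist}(x,\partial\Omega)$ and

$$\Lambda=\int_\Omega\lambda_{\max}\Big(\frac{dA}{d\operatorname{tr}A}\Big)\,d\operatorname{tr}A,\qquad T=\iint_{\Omega\times\Omega}|x-x'|^2dj+\int_\Omega d_\Omega^2\,dk .$$

We say that $E$ has a *smooth core* if it is finite on $C_c^\infty(\Omega)$ and is the lower semicontinuous envelope of its restriction to that space. This holds, for instance, if $E\le CE_\alpha$. Our main result (Theorems 2.4 and 2.5) is

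$$\Lambda+\frac{T}{n-2}\ \le\ M(E)\ \le\ \Lambda+T .\tag{1.3}$$

The lower bound holds for every $E$ of finite cost, and the upper bound holds when $E$ has a smooth core. For such forms in dimension three, therefore, $M(E)=\Lambda+T$.

Without a smooth core, $M(E)$ is not determined by $(A,j,k)$ (Example 2.8). In Section 3 we show that both constants in (1.3) are optimal, and that for $n\ge4$ the cost of $j$ and $k$ is not given by integrals with continuous densities. We do not compute the exact value of $M$ on general forms for $n\ge4$.

Nonlocal limits produced by highly conducting fibres were studied by Mosco [17], Bellieud and Bouchitté [2], and Briane and Tchou [7]. They do not occur for equi-integrable coefficients (Carbone and Sbordone [11]), nor in the plane (Briane and Casado-Díaz [6]). The closest result is due to Camar-Eddine and Seppecher [10]: for $n\ge3$, with no bounds on the coefficients, every Dirichlet form vanishing on constants is a limit of diffusion energies. That theorem describes which forms can be reached. To our knowledge, the least amount of material needed to reach one has not been determined before. Our upper bound uses wires, as these papers do. The main point is the lower bound, which applies to arbitrary microstructures.

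From now on $n\ge3$. Functions in $Y$ are extended by zero, matrices carry the Euclidean norm, and the energy of a vector function is the sum of the energies of its components.

We use the following facts from Dal Maso [12]. On the lower semicontinuous functionals greater than or equal to $E_\alpha$, Γ-convergence is compact and metrizable. It is stable under continuous perturbations, and increasing sequences Γ-converge to their supremum. Hence $\widehat U$ is closed and $M$ is lower semicontinuous. Truncation and a diagonal argument show that the infimum defining $M$ is attained by a sequence with $u_h\in L^\infty(\Omega)$.

A nonnegative quadratic form is *Markovian* if it does not increase under composition with smooth $1$-Lipschitz functions vanishing at $0$. The next theorem is due to Beurling, Deny and Le Jan (see [13, §3.2]).

THEOREM 1.1. — *i) A Markovian form on $C_c^\infty(\Omega)$ which is closable in $L^2(\Omega)$ has a unique representation (1.2). Here $A$ is a symmetric positive semidefinite matrix of Radon measures, $k$ is a positive Radon measure, and $j$ is a positive symmetric measure off the diagonal with $|x-x'|^2j$ locally finite.*

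*ii) Let a Markovian form on $C^1(\overline\Omega)$ vanish on constants and be closable in $L^2$ of a finite measure with support $\overline\Omega$. Then it has a representation of the same kind on $\overline\Omega$, with $k=0$.*

Every $E\in\widehat U$ is a closed Markovian form, and $E(y)\le M(E)\|Dy\|_\infty^2$ for Lipschitz $y\in Y$. This justifies (1.2). We shall often use the curves

$$\Phi_t(r)=t^{-1}(\cos tr,\sin tr),\qquad |\Phi_t'|=1,\qquad \Phi_t\cdot\Phi_t'=0 .$$

For $\theta\in C_c^\infty(\Omega)$ and $|e|=1$, dominated convergence in (1.2) gives

$$\lim_{t\to\infty}E\big(\theta\,\Phi_t(e\cdot x)\big)=\int_\Omega\theta^2\,e\cdot dA\,e .\tag{1.4}$$

In particular $A\ge\alpha I\,dx$. Finally, we recall two properties of Riesz potentials (see Landkof [15, Chapter I, §6 and Chapter II]).

THEOREM 1.2. — *Let $n-2<s<n$, and let $S$ be a compact set of positive Lebesgue measure.*

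*i) $S$ carries a finite positive measure $\nu$ whose potential $\psi=|x|^{-s}*\nu$ satisfies $\psi\le1$ everywhere and $\psi=1$ a.e. on $S$.*

*ii) For every $\tau>0$, the function $\min\{\psi,\tau\}$ is the potential of a positive measure of mass at most $\nu(\mathbb R^n)$.*

## 2. Bounds for the relaxed cost

We start with a lemma on nearly divergence-free fields carried by sets of bounded capacity and vanishing volume. On average, such fields behave like matrices of rank at most $n-2$. For a single measure, rank restrictions of this kind are proved in [1]. For sequences concentrating on sets of vanishing volume, they are the subject of Bouchitté's vanishing mass conjecture (see Gennaioli and Rindler [14]). We prove the inequality we need directly, using the vector field $x/|x|^s$ familiar from monotonicity formulas.

LEMMA 2.1. — *Let $w_h\ge0$ and $P_h:\Omega\to\mathbb R^{n\times n}$ satisfy $\sup_h\int_\Omega w_h(1+|P_h|^2)\,dx<+\infty$. Assume that:*

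*a) $w_h=0$ a.e. on $\{\zeta_h<1\}$, where $\zeta_h\ge0$ is bounded in $H^1_0(\Omega)$ and tends to $0$ in $L^2(\Omega)$;*

*b) $\int_\Omega w_hP_h:D\phi_h\,dx\to0$ whenever $\phi_h:\mathbb R^n\to\mathbb R^n$ are equi-Lipschitz and tend to $0$ uniformly.*

*Then*

$$\liminf_{h\to\infty}\int_\Omega w_h\big(|P_h-I|^2-2\big)\,dx\ge0 .$$

*Proof.* — Pass to a subsequence along which the lower limit is a limit and $\int w_h$ converges. If $\int w_h\to0$ there is nothing to prove. Otherwise, discard a part of $w_h$ of vanishing mass, which preserves b) by the Cauchy–Schwarz inequality, and normalize. We may thus assume that $w_h\,dx$ is a probability measure carried by a compact set $S_h$ of Lebesgue points of $\zeta_h$ at which $\zeta_h\ge1$. We drop the index $h$. Constants do not depend on it.

*Step 1. Potentials.* Put $s=n-\frac32$, so that $s>1$. Let $\nu$ and $\psi$ be given by Theorem 1.2 for $S$, and let $\kappa=\nu(\mathbb R^n)$. With mollifiers $\rho_\varepsilon$, Fatou's lemma and Plancherel's formula give

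$$\kappa\le\liminf_{\varepsilon\to0}\int\zeta*\rho_\varepsilon\,d\nu\le C\|\zeta\|_{H^{3/4}}\Big(\int\psi\,d\nu\Big)^{1/2}\le C\|\zeta\|_{H^{3/4}}\,\kappa^{1/2}.$$

By interpolation $\kappa\to0$, and we may assume $\kappa<1$. Set

$$\tau_l=\kappa^{1/(l+1)},\quad O_l=\{\psi>\tau_l\}\quad(l\ge0),\qquad \varepsilon_l=\tau_{l-1}/\tau_l\quad(l\ge1).$$

The sets $O_l$ are bounded, open and decreasing in $l$, and each contains almost all of $S$. For fixed $l$ we have $\varepsilon_l\to0$ as $h\to\infty$.

For $l\ge1$, the function $\psi_l=\min\{\psi/\tau_l,1\}$ is the potential of a measure $\nu_l$ of mass at most $\kappa/\tau_l\le\varepsilon_l$. Moreover $\psi_l=1$ on $O_l$, and $\psi_l\le\varepsilon_l$ outside $O_{l-1}$.

Let $K(x)=x/|x|^s$ and $b_l=K*\nu_l$. By Hölder's inequality and $\psi_l\le1$, for every Borel set $B$,

$$\int_B|K(x-\xi)|\,d\nu_l(\xi)\le\nu_l(B)^{1/s}.\tag{2.1}$$

Thus $|b_l|\le\varepsilon_l^{1/s}$. We also have the elementary inequality

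$$|K(x)-K(x')|\le s\,|x-x'|\,\big(|x|^{-s}+|x'|^{-s}\big).\tag{2.2}$$

It shows that $b_l$ is $2s$-Lipschitz on $\mathbb R^n$ and $2s\varepsilon_l$-Lipschitz on $\mathbb R^n\setminus O_{l-1}$.

Since $DK=|x|^{-s}(I-s\,x\otimes x/|x|^2)$, the matrix $H_l=Db_l$ belongs, a.e. on $O_l$, to the compact convex set

$$\mathcal K=\{H=H^T:\ H\le I,\ \operatorname{tr}H=\tfrac32\}.$$

On $O_l$ the field $b_l$ is curl-free with constant divergence, hence harmonic. Therefore

$$|DH_l(x)|\le C/\operatorname{dist}(x,\mathbb R^n\setminus O_l)\qquad\text{on }O_l.\tag{2.3}$$

*Step 2. Test functions.* Extend the restriction of $b_l$ to $\mathbb R^n\setminus O_{l-1}$ to a $C\varepsilon_l$-Lipschitz map $\tilde b_l$ on $\mathbb R^n$, bounded by $C\varepsilon_l^{1/s}$. Put $\beta_l=b_l-\tilde b_l$ and $r(x)=\operatorname{dist}(x,\mathbb R^n\setminus O_{l-1})$. We claim that

$$|\beta_l(x)|\le C\varepsilon_l^{1/s}\min\{1,r(x)\}.\tag{2.4}$$

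Let $x\in O_{l-1}$, take $x'\notin O_{l-1}$ with $|x-x'|=r=r(x)$, and let $B=B(x,r)$. Then

$$\nu_l(B)\le(2r)^s\psi_l(x')\le(2r)^s\varepsilon_l .$$

By (2.1), the ball $B$ contributes at most $4r\varepsilon_l^{1/s}$ to $|b_l(x)-b_l(x')|$. For $\xi\notin B$ we have $|x'-\xi|\le2|x-\xi|$, so by (2.2) the complement contributes at most $Cr\psi_l(x')\le Cr\varepsilon_l$. Since $\beta_l(x')=0$, this proves (2.4).

Let $R$ be a smooth matrix-valued function of $l-1$ matrices (a constant if $l=1$). Define

$$\phi=R(H_1,\dots,H_{l-1})\,\beta_l\ \text{ on }O_{l-1},\qquad\phi=0\ \text{ elsewhere.}$$

By (2.3) and (2.4), these maps are equi-Lipschitz and tend uniformly to $0$ as $h\to\infty$. Moreover, a.e. on $O_{l-1}$,

$$D\phi=R(H_1,\dots,H_{l-1})H_l+O(\varepsilon_l^{1/s}).$$

Assumption b) now gives

$$\int_\Omega w\,(PH_l):R(H_1,\dots,H_{l-1})\,dx\to0.\tag{2.5}$$

*Step 3. Passage to the limit.* Under $w\,dx$, the laws of $(P,H_1,H_2,\dots)$ are tight on $\mathbb R^{n\times n}\times\mathcal K^{\mathbb N}$. Along a subsequence they converge to the law of random matrices, which we denote by the same letters. By lower semicontinuity it suffices to prove $\mathbb E|P-I|^2\ge2$.

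Let $\mathbb E_l$ denote conditional expectation given $H_1,\dots,H_l$. The second moments are bounded, so (2.5) passes to the limit and gives $\mathbb E_{l-1}(PH_l)=0$. Put $P^{(l)}=\mathbb E_lP$ and $\overline H_l=\mathbb E_{l-1}H_l\in\mathcal K$. Then

$$P^{(l-1)}\overline H_l=-\mathbb E_{l-1}\big[(P^{(l)}-P^{(l-1)})H_l\big].$$

The right-hand side tends to $0$ in $L^2$ as $l\to\infty$, because $(P^{(l)})$ is a martingale bounded in $L^2$.

Every $H\in\mathcal K$ has two orthonormal eigenvectors with eigenvalues at least $1/(2n-2)$. Applying an arbitrary matrix $L$ to them, we obtain

$$|L-I|\ge\sqrt2-(2n-2)|LH|.$$

Hence $\|P-I\|_{L^2}\ge\|P^{(l-1)}-I\|_{L^2}\ge\sqrt2-o(1)$ as $l\to\infty$. □

In the next two lemmas we assume that

$$u_h\in U\cap L^\infty(\Omega),\qquad\int_\Omega u_h\,dx\to\mu<+\infty,\qquad\Gamma\text{-}\lim_{h\to\infty}E_{u_h}=E.\tag{2.6}$$

We write $E_h(v,z)=\int_\Omega u_hDv\cdot Dz\,dx$ and $E_h(v)=E_h(v,v)$ on the whole of $H^1(\Omega)$. A sequence $z_h\in H_0^1(\Omega)$ is called *null* if $z_h\to0$ in $L^2(\Omega)$ and $\sup_hE_h(z_h)<+\infty$.

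In order to use the coordinates as test functions, we extend $E$ to functions which do not vanish on $\partial\Omega$. Consider the compact set

$$\Sigma=\{(x,x',e)\in\overline\Omega\times\overline\Omega\times S^{n-1}:\ x'-x=|x'-x|\,e\}.$$

For $v\in C^1(\overline\Omega)$, define a continuous function $\partial v$ on $\Sigma$ by

$$\partial v=\frac{v(x')-v(x)}{|x'-x|}\ \text{ if }x\ne x',\qquad \partial v=Dv(x)\cdot e\ \text{ if }x=x'.$$

LEMMA 2.2. — *Assume (2.6). After passing to a subsequence, there is a finite positive measure $\sigma$ on $\Sigma$ such that the form $Q(v)=\int_\Sigma(\partial v)^2d\sigma$ has the following properties.*

*i) For every $v\in C^1(\overline\Omega)$ there are $v_h$ such that $(v_h-v)$ is null, $E_h(v_h)\to Q(v)$, and*

$$E_h(v_h,z_h)\to0\quad\text{for every null sequence }(z_h).\tag{2.7}$$

*ii) $T\le\sigma(\{x\ne x'\})$.*

*iii) For every unit vector $e$, $\ \alpha|\Omega|+\iint(e\cdot(x-x'))^2dj\le\mu$.*

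*Proof.* — For positive integers $\lambda$ put

$$Q_{h,\lambda}(v)=\min\Big\{E_h(v+z)+\lambda\int_\Omega z^2dx:\ z\in H_0^1(\Omega)\Big\}.$$

This is a Markovian form on $C^1(\overline\Omega)$ which vanishes on constants. By weak compactness of the minimizers in $H^1(\Omega)$ and continuity of the trace, it is lower semicontinuous in $L^2(dx+\mathcal H^{n-1}|_{\partial\Omega})$. It is therefore closable in that space.

Apply Theorem 1.1 ii), diagonalize the local part, and multiply the jump measure by $|x-x'|^2$. This gives $Q_{h,\lambda}(v)=\int(\partial v)^2d\sigma_{h,\lambda}$ for a positive measure of mass

$$\sigma_{h,\lambda}(\Sigma)=\sum_iQ_{h,\lambda}(x_i)\le n\int_\Omega u_h\,dx.$$

Extract a subsequence such that $\sigma_{h,\lambda}\rightharpoonup\sigma_\lambda$ for every $\lambda$, and let $\sigma$ be a limit point of $(\sigma_\lambda)$. By monotonicity in $\lambda$, we have $Q(v)=\sup_\lambda\lim_hQ_{h,\lambda}(v)$. Consequently

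$$\liminf_{h\to\infty}E_h(v+z_h)\ge Q(v)\quad\text{for every null sequence }(z_h).\tag{2.8}$$

Choose $\lambda_h\to\infty$ so slowly that $Q_{h,\lambda_h}(v)\to Q(v)$, and let $v_h-v$ be the corresponding minimizers. They form a null sequence, and $E_h(v_h)\to Q(v)$ by (2.8). Applying (2.8) to $v_h-v+\tau z_h$ for all $\tau\in\mathbb R$ gives (2.7).

By i) and (2.8), $Q=E$ on $C_c^\infty(\Omega)$. Restrict $|x-x'|^{-2}\sigma$ to $\{x\neq x'\}$, project it on $\overline\Omega\times\overline\Omega$ and symmetrize; call the result $j'$. Uniqueness in Theorem 1.1 i) gives

$$j=j'|_{\Omega\times\Omega},\qquad k=2j'(\,\cdot\times\partial\Omega),$$

and shows that the part of $\sigma$ on $\{x=x'\in\Omega\}$ represents $A$. Thus $T\le\iint|x-x'|^2dj'$, which is ii). The left-hand side of iii) is at most $Q(e\cdot x)$, and this is at most $\mu$ by (2.8) with $z_h=0$. □

LEMMA 2.3. — *Assume (2.6). Let $\eta_h\in H^1(\Omega)$ satisfy $0\le\eta_h\le1$, $\eta_h\to0$ in $L^2(\Omega)$ and $\sup_hE_h(\eta_h)<+\infty$. Then*

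$$\Lambda\le\liminf_{h\to\infty}\int_\Omega(1-\eta_h)^2u_h\,dx .$$

*Proof.* — Along a subsequence realizing the lower limit, $(1-\eta_h)^2u_h\,dx$ converges to a measure $m$ on $\overline\Omega$. For smooth compactly supported $y$, the Γ-liminf inequality along $(1-\eta_h)y$ gives

$$E(y)^{1/2}\le\Big(\int|Dy|^2dm\Big)^{1/2}+C\|y\|_\infty .$$

Take $y=\theta\,\Phi_t(e\cdot x)$ and let $t\to\infty$. By (1.4), $\int\theta^2e\cdot dA\,e\le\int\theta^2dm$ for all $\theta$ and $e$. Hence $A\le mI$. □

THEOREM 2.4. — *If $E\in\widehat U$ and $M(E)<+\infty$, then*

$$M(E)\ge\Lambda+\frac T{n-2}.$$

*Proof.* — Take $(u_h)$ as in (2.6) with $\mu=M(E)$, and apply Lemma 2.2. We shall split $u_h$ into two parts, one which pays for $\Lambda$ and one which pays for $T$.

Fix $t>0$ and write $\Phi=\Phi_t$. Let $X_h^i$ and $W_h^i$ be the sequences given by Lemma 2.2 i) for $x_i$ and, componentwise, for $\Phi(x_i)$. The sequences

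$$Z_h^i=\Phi(X_h^i)-W_h^i$$

are null. By (2.7) and $|\Phi'|=1$, we have $E_h(Z^i_h)=E_h(X_h^i)-E_h(W_h^i)+o(1)$. Therefore

$$\sum_iE_h(Z_h^i)\to N_t:=\sum_i\big[Q(x_i)-Q(\Phi_t(x_i))\big].$$

The contributions of $\{x=x'\}$ to $N_t$ cancel. By dominated convergence and Lemma 2.2 ii),

$$\lim_{t\to\infty}N_t=\sigma(\{x\ne x'\})\ge T.\tag{2.9}$$

Fix $\delta\in(0,1)$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ which vanishes near $0$, equals $1$ on $[\delta,\infty)$, and satisfies $r|\chi'(r)|\le\delta$. Put

$$V_h=(X_h-x,Z_h^1,\dots,Z_h^n),\qquad\eta_h=\chi(|V_h|).$$

Then $(\eta_h)$ is null, and

$$|V_h|\,|D\eta_h|\le\delta|DV_h|,\qquad(1-\eta_h)|V_h|\le\delta.\tag{2.10}$$

We drop the index $h$. Below, $O(\delta)$ denotes a quantity whose modulus has upper limit at most $C\delta$ as $h\to\infty$. The constant $C$ may depend on $t$, but not on $\delta$.

*Step 1. The nonlocal energy is carried by $\eta u$.* Apply (2.7) to $W^i$ with the null sequence $(1-\eta)Z^i$. Apply it also to $X^i$ with the null sequence $(1-\eta)\Phi'(X^i)\cdot Z^i$. By (2.10), the terms containing $D\eta$ or $\Phi''$ are $O(\delta)$. We obtain

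$$\int(1-\eta)u\,DW^i:DZ^i=O(\delta),\qquad\int(1-\eta)u\,D[\Phi(X^i)]:DZ^i=O(\delta).$$

Subtracting gives $\int(1-\eta)u|DZ^i|^2=O(\delta)$. The first relation, together with $E_h(W^i,Z^i)\to0$, gives $\int\eta u\,DW^i:DZ^i=O(\delta)$. Since

$$|DX^i|^2=|DW^i+DZ^i|^2\ge|DZ^i|^2+2DW^i:DZ^i,$$

we conclude that

$$\int\eta u|DX|^2\ge N_t+O(\delta).\tag{2.11}$$

*Step 2. The energy carried by $\eta u$ is bounded by its mass.* Apply (2.7) to $X$ with the null sequence $\eta(X-x)$. By (2.10),

$$\int\eta u\,DX:(DX-I)=O(\delta).$$

Lemma 2.1 applies to $w=\eta u$ and $P=DX$. Indeed, a) holds with $\zeta$ a fixed multiple of $|V|$, because $u\ge\alpha$. For $\phi$ as in b), the sequence $\eta\phi$ is null, and

$$\int\eta u\,DX:D\phi=E_h(X,\eta\phi)-\int u\,DX:(\phi\otimes D\eta)\to0 .$$

The lemma and the identity $|P|^2=n-|P-I|^2+2P:(P-I)$ now give

$$\int\eta u|DX|^2\le(n-2)\int\eta u+O(\delta).\tag{2.12}$$

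*Step 3. Conclusion.* Since $(1-\eta)^2+\eta\le1$, Lemma 2.3 together with (2.11) and (2.12) yields

$$M(E)\ge\Lambda+\frac{N_t-C\delta}{n-2}.$$

Let $\delta\to0$, then let $t\to\infty$ and use (2.9). □

We now turn to the upper bound. Its proof combines known devices: isotropic approximation of matrices (Marino and Spagnolo [16]), energies with respect to a measure [5], wires [7], [10], and conductivities proportional to a transport density [4].

THEOREM 2.5. — *Let $(A,j,k)$ be measures as in Theorem 1.1 i), with $A\ge\alpha I\,dx$ and $\Lambda+T<+\infty$. Let $F$ be the form on $C_c^\infty(\Omega)$ given by the right-hand side of (1.2), and let $\overline F$ be its lower semicontinuous envelope on $Y$. Then $\overline F\in\widehat U$ and $M(\overline F)\le\Lambda+T$.*

*Proof.* — Since $\widehat U$ is closed and $M$ is lower semicontinuous, we may replace $\overline F$ by a Γ-convergent approximation along which $\Lambda+T$ does not increase in the limit. The Γ-limsup inequality need only be checked on $C_c^\infty(\Omega)$, against $F$.

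*Step 1. Smoothing.* Suppose $B(0,2r_0)\subset\Omega$, and let $\rho_\varepsilon$ be a mollifier supported in $B(0,\varepsilon r_0)$. For $|a|\le\varepsilon r_0$ put $y_a(x)=y((1+\varepsilon)x+a)$. By convexity, the supports of these functions lie in a compact subset of $\Omega$ depending only on $\varepsilon$. Define

$$F_\varepsilon(y)=(1+\varepsilon)^{n-2}\int\rho_\varepsilon(a)F(y_a)\,da,\qquad S_\varepsilon y=\int\rho_\varepsilon(a)\,y_a\,da .$$

Since $F(y)\le(\Lambda+T)\|Dy\|_\infty^2$, we have $F_\varepsilon\to F$ pointwise on $C_c^\infty(\Omega)$. Jensen's inequality and the continuity of $F\circ S_\varepsilon$ on $L^2$ give $\overline F_\varepsilon\ge F\circ S_\varepsilon$. Also $S_\varepsilon y_\varepsilon\to y$ whenever $y_\varepsilon\to y$ in $L^2$. Hence $\overline F_\varepsilon$ Γ-converges to $\overline F$.

The matrix of $F_\varepsilon$ has the density

$$(1+\varepsilon)^n\int\rho_\varepsilon\big(x-(1+\varepsilon)\xi\big)\,dA(\xi).$$

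It is smooth on $\overline\Omega$ and at least $\alpha I$ there. The integral of its largest eigenvalue is at most $(1+\varepsilon)^n\Lambda$.

Regard $k$ as a measure on pairs, by joining each point to a nearest point of $\partial\Omega$. The nonlocal part of $F_\varepsilon$ is then $\iint(y(x)-y(x'))^2dJ_\varepsilon$, where the measure $J_\varepsilon$ on $\mathbb R^n\times\mathbb R^n$ satisfies $\iint|x-x'|^2dJ_\varepsilon=(1+\varepsilon)^nT$. A pair with exactly one point in $\Omega$ contributes to the new $k$, and its length is at least the distance from that point to $\partial\Omega$. So the new $T$ is at most $(1+\varepsilon)^nT$.

The usual estimate for translations gives $F_\varepsilon\le C_\varepsilon E_\alpha$. Thus $\overline F_\varepsilon$ is given by the same formula on all of $Y$. Now discard the pairs of length less than $r$, and those having a point in $\{x\in\Omega:d_\Omega(x)<r\}$. The resulting forms increase to $\overline F_\varepsilon$ as $r\to0$.

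We may therefore assume that $A$ has a smooth density on $\overline\Omega$, that $j$ and $k$ are finite and compactly supported, and that $k$ and the marginals of $j$ have bounded densities. The nonlocal part $N$ of $F$ is then continuous on $L^2(\Omega)$.

*Step 2. The local part.* Consider a constant matrix $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\alpha\le\lambda_1\le\dots\le\lambda_n$. Put $\lambda_0=0$. For $0<\rho<1$, define on the unit cube

$$u=\sum_{i=1}^n(\lambda_i-\lambda_{i-1})\,m_i,\qquad m_i(x)=\prod_{l<i}\rho^{-1}1_{[0,\rho]}(x_l).$$

Then $u\ge\alpha$, and the mean of $u$ is $\lambda_n$. Let $A_\rho$ be the homogenized matrix of the periodic extension of $u$.

The function $m_i$ does not depend on $x_i,\dots,x_n$. Jensen's inequality, applied to each term of the cell problem, gives $A_\rho\ge A$. For the direction $p$, use the test function $\sum_lp_l\,g(x_l)$ with $g'=(1-\rho)^{-1}1_{[\rho,1]}$. It gives $A_\rho\le A/(1-\rho)$.

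Approximate a smooth $A$ uniformly by piecewise constant matrices, and use this construction on each piece. Periodic homogenization and the locality of G-convergence [12] give $u_h\in U\cap L^\infty(\Omega)$ such that $\int u_h\to\Lambda$ and $E_{u_h}$ Γ-converges to $\int ADy\cdot Dy\,dx$.

Together with Step 1, this proves the theorem when $j=k=0$. Since $N$ is a continuous perturbation, it also reduces the general case to $\overline F=E_{u_0}+N$ with $u_0\in U\cap L^\infty(\Omega)$.

*Step 3. The nonlocal part.* Let $\Pi_r$ be the operator of averaging over a grid of cubes of small diameter $r$. Then

$$N(\Pi_ry)=\sum_ic_i\,(y_{C_i}-y_{C_i'})^2 .$$

The sum is finite, $\sum_ic_i$ is bounded independently of $r$, and $y_{C_i},y_{C_i'}$ are the means of $y$ over two distinct cubes compactly contained in $\Omega$. In the terms coming from $k$, the second cube is absent and $y_{C_i'}=0$.

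Choose segments $I_i=[p_i,q_i]$ with $p_i\in C_i$ and $q_i\in C_i'$. In the terms coming from $k$, take instead $q_i\in\partial\Omega$ with $|p_i-q_i|\le d_\Omega(p_i)+3r$. Since $n\ge3$, a generic choice makes the segments pairwise disjoint. Their lengths $\ell_i$ satisfy $\sum_ic_i\ell_i^2\le T+O(r)$.

Let $\omega_i$ be the average over $x\in C_i$ of $\mathcal H^1|_{[x,p_i]}$, plus the analogous measure for $C_i'$ when that cube is present. The mass of $\omega_i$ is at most $2r$, and $\omega_i$ has a density which is bounded outside every neighbourhood of $\{p_i,q_i\}$. Put

$$m_r=\sum_ic_i(\ell_i+2r)\big(\mathcal H^1|_{I_i}+\omega_i\big),\qquad F_r(y)=E_{u_0}(y)+\int|Dy|^2dm_r .$$

By the local case, $\overline F_r\in\widehat U$ and $M(\overline F_r)\le\int u_0\,dx+T+O(r)$. It remains to show that $\overline F_r$ Γ-converges to $E_{u_0}+N$.

For $y\in C_c^\infty(\Omega)$ we have $|y_{C_i}-y_{C_i'}|\le\int|Dy|\,d(\mathcal H^1|_{I_i}+\omega_i)$. The Cauchy–Schwarz inequality gives $\overline F_r\ge E_{u_0}+N\circ\Pi_r$, and the Γ-liminf inequality follows.

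Now fix $y\in C_c^\infty(\Omega)$. Let $L_i$ be the affine function which agrees with $y$ at $p_i$ and $q_i$ and whose gradient is parallel to $I_i$. Take $\chi_i\in C_c^\infty(\Omega)$, with values in $[0,1]$, supported away from all endpoints and from the other segments. Near $I_i$, let it depend only on the coordinate along $I_i$, equal $1$ except within $\varepsilon$ of the ends, and have gradient at most $C/\varepsilon$. Then $g_i=\chi_i(L_i-y)$ satisfies

$$\int_{I_i}|D(y+g_i)|^2d\mathcal H^1\le\frac{(y(p_i)-y(q_i))^2}{\ell_i}+C\varepsilon .$$

Segments have zero capacity. We can therefore multiply $g_i$ by smooth functions which equal $1$ near $I_i$ and tend to $0$ in $H^1$. On the supports of the $g_i$, the absolutely continuous part of $m_r$ has bounded density. Add these products to $y$, pass to the limit, and let $\varepsilon\to0$. This gives

$$\overline F_r(y)\le E_{u_0}(y)+\sum_ic_i\big(y(p_i)-y(q_i)\big)^2+Cr\|Dy\|_\infty^2 .$$

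The right-hand side tends to $E_{u_0}(y)+N(y)$ as $r\to0$. □

In dimension three the two bounds coincide.

COROLLARY 2.6. — *Let $n=3$, and let $E\ge E_\alpha$ be a lower semicontinuous Markovian form on $Y$ with a smooth core.*

*i) $E$ is an element of $\widehat U$ of finite cost if and only if $\Lambda+T<+\infty$. In that case*

$$M(E)=\Lambda+\iint_{\Omega\times\Omega}|x-x'|^2dj+\int_\Omega d_\Omega^2\,dk .$$

*ii) For $c>\alpha|\Omega|$, the form $E$ belongs to the completion of $\{u\in U:\int_\Omega u\,dx\le c\}$ if and only if $\Lambda+T\le c$.*

*Proof.* — Theorems 2.4 and 2.5 give i) and the necessity in ii). For the sufficiency, take a sequence with $\int u_h\to M(E)\le c$. Replace $u_h$ by $\alpha+t_h(u_h-\alpha)$, with $t_h\le1$ and $t_h\to1$ chosen so that the constraint holds. The Γ-limit is unchanged. □

*Remark 2.7.* — The cost $\int|u-1|\,dx$ with $\alpha<1$ is relaxed in [3] for $n=1$. For $n=3$, on forms with a smooth core and $A\ge I\,dx$, its relaxation is $\Lambda+T-|\Omega|$. The lower bound follows from $|u-1|\ge u-1$, and the upper bound from Theorem 2.5 with $\alpha=1$.

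*Example 2.8.* — Without a smooth core, no formula for $M$ in terms of $(A,j,k)$ can hold. Take distinct points $p,q\in\partial\Omega$ and a ball $B$ whose double lies in $\Omega$. Put $B_i=p+2^{-i}(B-p)$ and $B_i'=q+2^{-i}(B-q)$. For two balls $C,C'$, let $[C,C'](y)$ be the mean of $(y(x)-y(x'))^2$ over $C\times C'$. For $c\ge0$ define

$$N_m=\sum_{i=0}^{m-1}2^i\big([B_i,B_{i+1}]+[B_i',B'_{i+1}]\big),\qquad E_{c,m}=E_\alpha+N_m+c\,[B_m,B_m'].$$

By Theorem 2.5, $E_{c,m}\in\widehat U$ and $M(E_{c,m})\le C(1+c)$.

For $i<m$ we have $|y_{B_m}-y_{B_i}|^2\le2^{1-i}N_m(y)$, and the variance of $y$ on $B_m$ is at most $2^{1-m}N_m(y)$. The same holds for the balls $B_i'$. It follows that $E_{c,m}$ Γ-converges, as $m\to\infty$, to

$$E_{c,\infty}(y)=E_\alpha(y)+N_\infty(y)+c\lim_{i\to\infty}(y_{B_i}-y_{B_i'})^2,$$

with the value $+\infty$ when $N_\infty(y)=+\infty$. All these forms have finite cost. They coincide on $C_c^\infty(\Omega)$, so they have the same $(A,j,k)$.

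Since $n\ge3$, a truncated sum of rescaled bump functions gives $\theta\in H^1_0(\Omega)$ with $0\le\theta\le1$ and $\theta=1$ on all the balls. Then $E_{c,\infty}(\theta)=E_\alpha(\theta)$. Let $v(x)=x\cdot(p-q)/|p-q|$. Take controls realizing $M(E_{c,\infty})$ and a recovery sequence for $\theta$ with values in $[0,1]$, and multiply that sequence by $v$. We obtain

$$\sqrt c\,|p-q|\le E_{c,\infty}(v\theta)^{1/2}\le\|v\|_{L^\infty(\Omega)}E_\alpha(\theta)^{1/2}+M(E_{c,\infty})^{1/2}.$$

Hence $M(E_{c,\infty})\to+\infty$ as $c\to+\infty$.

## 3. Some extremal examples

We now show that neither constant in (1.3) can be improved.

The first example consists of relaxed Dirichlet problems, which arise in [3] from shape optimization. Let $k$ have a bounded density, and let

$$E(y)=\alpha\int_\Omega|Dy|^2dx+\int_\Omega y^2dk .$$

Since $|Dd_\Omega|=1$ a.e., we have $M(E)\ge E(d_\Omega)$. Together with Theorem 2.5 this gives, for every $n\ge3$,

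$$M(E)=\alpha|\Omega|+\int_\Omega d_\Omega^2\,dk=\Lambda+T.\tag{3.1}$$

The second example is the fibred medium of [2] and [17], with fibres of codimension two. Such a fibre conducts in $n-2$ directions at once.

PROPOSITION 3.1. — *There are forms $E^\gamma\in\widehat U$, $\gamma>0$, with a smooth core and with $A=\alpha I\,dx$, whose second moments $T^\gamma$ satisfy*

$$\lim_{\gamma\to\infty}\frac{M(E^\gamma)-\alpha|\Omega|}{T^\gamma}=\frac1{n-2}.$$

*Proof.* — Write $x=(\bar x,\tilde x)\in\mathbb R^2\times\mathbb R^{n-2}$, and let $\widetilde D$ be the gradient in $\tilde x$. Put

$$r_\varepsilon=\varepsilon\, e^{-1/(\gamma\varepsilon^2)},\qquad C_\varepsilon=\{x:\operatorname{dist}(\bar x,\varepsilon\mathbb Z^2)<r_\varepsilon\},\qquad u_\varepsilon=\alpha+\frac{\varepsilon^2}{\pi r_\varepsilon^2}1_{C_\varepsilon}.$$

Let $E^\gamma$ be a Γ-limit of $E_{u_\varepsilon}$ along a sequence $\varepsilon\to0$. Since $u_\varepsilon\,dx\rightharpoonup(\alpha+1)\,dx$, we have $E^\gamma\le E_{\alpha+1}$, so $E^\gamma$ has a smooth core. Moreover

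$$M(E^\gamma)\le(\alpha+1)|\Omega|.\tag{3.2}$$

Let $\eta_\varepsilon$ equal $1$ on $C_\varepsilon$, vanish where $\operatorname{dist}(\bar x,\varepsilon\mathbb Z^2)\ge\varepsilon/2$, and be logarithmic in between. These functions tend to $0$ in $L^2(\Omega)$, and their energy is at most $C\gamma$ for small $\varepsilon$. Lemma 2.3 gives $\Lambda\le\alpha|\Omega|$. Hence $A=\alpha I\,dx$.

Let $(y_\varepsilon)$ be a recovery sequence for $y\in C_c^\infty(\Omega)$. On each square of side $\varepsilon$ centred on $\varepsilon\mathbb Z^2$, let $v_\varepsilon(\cdot,\tilde x)$ be the mean of $y_\varepsilon(\cdot,\tilde x)$ over the central disc of radius $r_\varepsilon$. Let $\bar y_\varepsilon(\cdot,\tilde x)$ be its mean over the square. Jensen's inequality and the planar Poincaré inequality give

$$\int|\widetilde Dv_\varepsilon|^2\le\int(u_\varepsilon-\alpha)|Dy_\varepsilon|^2,\qquad\int|v_\varepsilon-\bar y_\varepsilon|^2\le C\varepsilon^2\log\frac\varepsilon{r_\varepsilon}\int|Dy_\varepsilon|^2=\frac C\gamma\int|Dy_\varepsilon|^2 .$$

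A weak limit $v^\gamma$ of $(v_\varepsilon)$ therefore satisfies

$$E^\gamma(y)\ge E_\alpha(y)+\int|\widetilde Dv^\gamma|^2,\qquad\|v^\gamma-y\|_{L^2}^2\le C(y)/\gamma .$$

By lower semicontinuity,

$$\liminf_{\gamma\to\infty}\big[E^\gamma(y)-E_\alpha(y)\big]\ge\int_\Omega|\widetilde Dy|^2dx.\tag{3.3}$$

Apply this to the components of $y=\theta\,(\Phi_t(x_3),\dots,\Phi_t(x_n))$, where $\theta\in C_c^\infty(\Omega)$ and $0\le\theta\le1$. This map satisfies $|\widetilde Dy|^2\ge(n-2)\theta^2$, and its Lipschitz constant $L_t$ satisfies $L_t^2\le1+C/t^2$. By (1.2), $E^\gamma(y)-E_\alpha(y)\le L_t^2\,T^\gamma$. Letting $t\to\infty$ and then $\theta\uparrow1$ in (3.3), we find

$$\liminf_{\gamma\to\infty}T^\gamma\ge(n-2)|\Omega| .$$

The conclusion follows from (3.2) and Theorem 2.4. □

Comparing the two examples shows that the integral representation of Corollary 2.6 stops at dimension three.

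PROPOSITION 3.2. — *Let $n\ge4$. There are no nonnegative continuous functions $a$ on $\Omega\times\Omega$ and $b$ on $\Omega$ such that*

$$M(E)=\alpha|\Omega|+\iint_{\Omega\times\Omega} a\,dj+\int_\Omega b\,dk$$

*for every $E\in\widehat U$ of finite cost with a smooth core and with $A=\alpha I\,dx$.*

*Proof.* — Suppose that such functions exist. We may take $a$ symmetric. By (3.1), $b=d_\Omega^2$.

Fix $p\ne q$ in $\Omega$. Take $k=0$, and let $j$ run through symmetric probability measures with bounded densities which concentrate at $(p,q)$ and $(q,p)$. The corresponding forms have a smooth core, and they belong to $\widehat U$ with finite cost by Theorem 2.5. Lemma 2.2 iii), with $e=(p-q)/|p-q|$, gives $a(p,q)\ge|p-q|^2$.

Hence $M(E)\ge\alpha|\Omega|+T$ for all the forms in the statement. Since $n-2>1$, this contradicts Proposition 3.1. □

## References

[1] ARROYO-RABASA (A.), DE PHILIPPIS (G.), HIRSCH (J.) and RINDLER (F.) .— *Dimensional estimates and rectifiability for measures satisfying linear PDE constraints*, Geom. Funct. Anal. **29** (2019), pp. 639-658.

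[2] BELLIEUD (M.) and BOUCHITTÉ (G.) .— *Homogenization of elliptic problems in a fiber reinforced structure. Non local effects*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) **26** (1998), pp. 407-436.

[3] BELLONI (M.), BUTTAZZO (G.) and FREDDI (L.) .— *Completion by Gamma-convergence for optimal control problems*, Ann. Fac. Sci. Toulouse Math. (6) **2** (1993), pp. 149-162.

[4] BOUCHITTÉ (G.) and BUTTAZZO (G.) .— *Characterization of optimal shapes and masses through Monge-Kantorovich equation*, J. Eur. Math. Soc. **3** (2001), pp. 139-168.

[5] BOUCHITTÉ (G.), BUTTAZZO (G.) and SEPPECHER (P.) .— *Energies with respect to a measure and applications to low dimensional structures*, Calc. Var. Partial Differential Equations **5** (1997), pp. 37-54.

[6] BRIANE (M.) and CASADO-DÍAZ (J.) .— *Two-dimensional div-curl results: application to the lack of nonlocal effects in homogenization*, Comm. Partial Differential Equations **32** (2007), pp. 935-969.

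[7] BRIANE (M.) and TCHOU (N.) .— *Fibered microstructures for some nonlocal Dirichlet forms*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) **30** (2001), pp. 681-711.

[8] BUTTAZZO (G.), CASADO-DÍAZ (J.) and MAESTRE (F.) .— *Optimal coefficients for elliptic PDEs*, arXiv:2512.08431 (2025).

[9] CABIB (E.) .— *A relaxed control problem for two-phase conductors*, Ann. Univ. Ferrara Sez. VII **33** (1987), pp. 207-218.

[10] CAMAR-EDDINE (M.) and SEPPECHER (P.) .— *Closure of the set of diffusion functionals with respect to the Mosco-convergence*, Math. Models Methods Appl. Sci. **12** (2002), pp. 1153-1176.

[11] CARBONE (L.) and SBORDONE (C.) .— *Some properties of Γ-limits of integral functionals*, Ann. Mat. Pura Appl. **122** (1979), pp. 1-60.

[12] DAL MASO (G.) .— *An introduction to Γ-convergence*, Birkhäuser, Boston (1993).

[13] FUKUSHIMA (M.), OSHIMA (Y.) and TAKEDA (M.) .— *Dirichlet forms and symmetric Markov processes*, second edition, de Gruyter, Berlin (2011).

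[14] GENNAIOLI (L.) and RINDLER (F.) .— *Concentration phenomena and the Vanishing Mass Conjecture*, arXiv:2608.20899 (2026).

[15] LANDKOF (N. S.) .— *Foundations of modern potential theory*, Springer, Berlin (1972).

[16] MARINO (A.) and SPAGNOLO (S.) .— *Un tipo di approssimazione dell'operatore $\sum D_i(a_{ij}(x)D_j)$ con operatori $\sum D_j(\beta(x)D_j)$*, Ann. Scuola Norm. Sup. Pisa (3) **23** (1969), pp. 657-673.

[17] MOSCO (U.) .— *Composite media and asymptotic Dirichlet forms*, J. Funct. Anal. **123** (1994), pp. 368-421.
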